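# Hexagons, but Not Squares or Triangles: Location–Price Equilibrium with Positioning Inside Regular Territories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where companies position their products when they anticipate price competition. The market is the unbounded two-feature market of Fang and Huang, with uniform customers, quadratic distance costs, bounded prices and no brand effect ($q=0$). The plane is tiled by regular triangles, squares or hexagons, with one company per tile. Each company first chooses any position inside its own tile, and then chooses a price. We prove that the tile centers are the outcome of a pure-strategy subgame-perfect equilibrium if and only if the tiles are hexagons. With hexagons at unit spacing, a move by $\mathbf y$ within the tile costs a company at least the fraction $\|\mathbf y\|^2/8$ of its profit, whichever price equilibrium follows. With squares or triangles, every sufficiently small move toward a corner gives a gain of first order. The square pattern is known to be an equilibrium at fixed prices, so it is price competition that singles out Lösch's hexagons among the regular patterns. Our main tool is a monotone geometric bound on equilibrium prices.

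## 1 Introduction

A phone maker that changes the screen size or the speed of its product wins some customers and loses others. Its rivals then change their prices, and so do their rivals. Which arrangement of many products leaves no company with a reason to move?

The classical answer in two dimensions is Lösch's honeycomb of hexagonal market areas [12]. Eaton and Lipsey [5] objected that competition does not single out this pattern. Indeed, at a fixed common price the square pattern is an equilibrium too [1, 14]. We ask what happens in Hotelling's two-stage game, where prices respond to positions.

Fang and Huang [7] analyze the second stage of this game on the unbounded plane. They show that a company's price equals its market area divided by a competition intensity. They hold positions fixed, as an approximation to markets where companies have limited freedom to choose features. We give companies that freedom. Each one may take any position in its own territory, and the territories form a regular tiling.

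Let $W^*$ be the profit of a company when all companies are at their tile centers. Let $W_0$ be its profit after it alone moves by $\mathbf y$ and all prices adjust. When adjacent centers are at distance one, we prove that for some $c>0$,

$$
\begin{aligned}
W_0&\le (1-\|\mathbf y\|^2/8)\,W^* &&\text{for hexagons and every } \mathbf y \text{ in the tile},\\
W_0&\ge W^*+c\|\mathbf y\| &&\text{for squares or triangles and small } \mathbf y \text{ toward a corner}.
\end{aligned}
$$

The contributions are the following.

- We prove that the honeycomb is a subgame-perfect equilibrium of this location–price game. To our knowledge, this is the first such result for a planar market with many companies and uniform mill prices.
- We prove that the square and triangular patterns are not pure-strategy equilibria, however small the allowed moves are. The cause is a "corner splitting" phenomenon that has no analogue on the line.
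- We bound a company's equilibrium price by the market area that it would keep at twice that price. The bound is monotone in the rivals' prices, so it controls all price equilibria at once.

Two restrictions should be kept in mind. The result for hexagons does not cover a jump into another company's tile, and all results are for $q=0$.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 relates prices to market areas. Section 5 treats hexagons, and Section 6 treats squares and triangles. Section 7 concludes, and the longer proofs are in the appendix.

### 1.1 Notations

Vectors are bold and sets are calligraphic. We write $\|\mathbf x\|$ for the Euclidean norm, $|\mathcal X|$ for area, and $h_{\mathcal X}(\mathbf n)=\max_{\mathbf z\in\mathcal X}\mathbf z\cdot\mathbf n$ for the support function.

## 2 Related work

The location–price game goes back to Hotelling [9]. D'Aspremont, Gabszewicz and Thisse [4] introduced quadratic costs to ensure that price equilibria exist. Economides [6] proved that equally spaced companies on a circle form a subgame-perfect equilibrium. In one dimension the equilibrium prices solve a linear system. In the plane the system is nonlinear, and the set of neighbors depends on the prices.

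Work on the two-stage game in higher dimensions has mostly concerned two companies [10, 16] or three [8]. Caplin and Nalebuff [3] proved existence of price equilibria for given positions in any dimension, and Lemma 1 uses their concavity argument. The price formula in that lemma is from [7].

For infinitely many companies in the plane, Eaton and Lipsey [5] argued that many patterns are equilibria at a fixed price. Aoyagi [1] and Okabe and Aoyagi [14] proved this for the hexagonal and square patterns.

The geometric inequality behind Lemma 2(b) is due to Matheron [13]. It is closely related to the description of Cheeger sets of planar convex bodies [11]. What is new here is its use as a comparison principle for prices.

## 3 Model and Preliminaries

Fix one of the three regular tilings of $\mathbb R^2$, scaled so that the tiles have inradius $1/2$. Each tile contains one company, which we name by the tile's center. One center is the origin $0$. Two companies are *adjacent* if their tiles share a side, so that their centers are at distance $1$. Let $S^*$ be the area of a tile and let $W^*=S^*/2$.

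In the first stage, each company $i$ chooses a position $\mathbf x_i$ in the interior of its tile. In the second stage, it observes all positions and chooses $P_i\in[0,P_{upper}]$, where $1\le P_{upper}<\infty$ is arbitrary. Production is free. Customers have density one, and customer $\mathbf x$ buys from a company with the lowest aggregate price $P_i+\|\mathbf x-\mathbf x_i\|^2$. This is the case $q=0$ of [7], except that we do not freeze the companies outside a box.

**Definition 1 (Market area).** The market area $\mathcal S_i$ is the set of customers for whom $i$ offers the lowest aggregate price. With $d_{ij}=\|\mathbf x_i-\mathbf x_j\|$,

$$
\mathcal S_i-\mathbf x_i=\{\mathbf z:\ 2\mathbf z\cdot(\mathbf x_j-\mathbf x_i)\le t_{ij}\ \ \forall j\ne i\},\qquad t_{ij}=d_{ij}^2+P_j-P_i. \tag{1}
$$

We put $S_i=|\mathcal S_i|$. The profit is $W_i=P_iS_i$. The polygon *cut out by* a set of rivals *at price $P$* is obtained by keeping only their constraints in (1) and replacing $P_i$ by $P$.

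**Definition 2 (Neighbor).** Companies $i$ and $j$ are neighbors if their common border has length $l_{ij}>0$. The competition intensity of $i$ is $\gamma_i=\sum_j l_{ij}/(2d_{ij})$, and $j$'s share of it is $\nu_{ij}=l_{ij}/(2d_{ij}\gamma_i)$.

**Definition 3 (Equilibrium).** A *price equilibrium* is a pure Nash equilibrium of the second stage. Positions form a *positioning equilibrium* if they are chosen in some pure-strategy subgame-perfect equilibrium.

We use the following standard facts about the mixed area $V$ of planar convex bodies.

**Theorem 1 (Minkowski; see [15]).** The mixed area is symmetric, monotone under inclusion, and linear under Minkowski addition. It satisfies $V(\mathcal B,\mathcal B)=|\mathcal B|$ and $V(\mathcal C,\mathcal B)^2\ge|\mathcal C||\mathcal B|$. If $\mathcal C$ is a polygon with side lengths $l_j$ and outer unit normals $\mathbf n_j$, then $2V(\mathcal C,\mathcal B)=\sum_j l_jh_{\mathcal B}(\mathbf n_j)$.

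## 4 Market Area and Price Analysis

The results of this section hold for all positions in all three tilings.

**Lemma 1.** A price equilibrium exists. At every price equilibrium, $P_i>0$, $S_i>0$, and

$$
P_i\gamma_i\le S_i,\qquad \sum_j\nu_{ij}\mathbf x_j=\mathbf x_i,\qquad 3P_i\le\sum_j\nu_{ij}(d_{ij}^2+P_j). \tag{2}
$$

Both inequalities are equalities if $P_i<P_{upper}$.

The weights $\nu_{ij}$ depend on the prices, so (2) does not give a monotone system. The next lemma does.

**Lemma 2.** At a price equilibrium, let $\mathcal Q$ be a compact convex set containing the positions of all neighbors of $i$. Put

$$
\mathcal B=\{\mathbf z:\ 2\mathbf z\cdot(\mathbf x-\mathbf x_i)\le1\ \ \forall\mathbf x\in\mathcal Q\},\qquad g_j=2h_{\mathcal B}(\mathbf x_j-\mathbf x_i).
$$

(a) $S_i\ge4P_i^2|\mathcal B|$.

(b) The set $\{\mathbf z: 2\mathbf z\cdot(\mathbf x_j-\mathbf x_i)\le t_{ij}-g_jP_i\ \ \forall j\neq i\}$ has area at least $P_i^2|\mathcal B|$. In particular, the polygon cut out at price $2P_i$ by rivals on the boundary of $\mathcal Q$ has area at least $P_i^2|\mathcal B|$.

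*Proof.* Let $\mathcal C=\mathcal S_i-\mathbf x_i$. Since $\mathcal C$ is bounded, $\mathbf x_i$ is interior to $\mathcal Q$, and $\mathcal B$ is a convex body. By polarity, $g_j$ is the least $g$ with $\mathbf x_j-\mathbf x_i\in g(\mathcal Q-\mathbf x_i)$. Thus $g_j\le1$ for neighbors, and $g_j=1$ on the boundary of $\mathcal Q$. Hence

$$S_i/P_i\ge\gamma_i\ge2V(\mathcal C,\mathcal B)\ge2\sqrt{S_i|\mathcal B|},$$

which is (a).

For (b) we use Matheron's inequality, and recall its proof. Let $\mathcal C_r=\{\mathbf z:\mathbf z+r\mathcal B\subset\mathcal C\}$. The sides of this polygon move inward at speeds $h_{\mathcal B}(\mathbf n_j)$. While its area is positive,

$$
-\tfrac{d}{dr}|\mathcal C_r|=2V(\mathcal C_r,\mathcal B)\le2V(\mathcal C,\mathcal B)-2r|\mathcal B|\le\gamma_i-2r|\mathcal B|.
$$

So $|\mathcal C_r|\ge S_i-r\gamma_i+r^2|\mathcal B|$. The right side is positive on $[0,P_i]$, so the bound holds up to $r=P_i$ and gives $|\mathcal C_{P_i}|\ge P_i^2|\mathcal B|$. Finally, $\mathcal C_{P_i}$ lies in the set described in (b). ∎

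**Lemma 3.** At a price equilibrium, suppose that $\mathcal S_i$ lies within distance $R$ of $\mathbf x_i$. Let $D$ be the distance from $i$ to its farthest neighbor. Then $P_i\le D\sqrt{S_i/\pi}$ and $D\le2R+\sqrt{S_i/\pi}$.

*Proof.* For the first claim, use Lemma 2(a) with the disc of radius $D$ about $\mathbf x_i$. On the border with the farthest neighbor $j$, we have $D^2-P_i\le t_{ij}\le2RD$. This gives the second claim. ∎

## 5 Positioning Equilibrium with Hexagons

Here $S^*=\sqrt3/2$. Company $0$ is at a point $\mathbf y$ of its tile, and every other company is at its center.

**Theorem 2.** If $\mathbf y=0$, the unique price equilibrium is $P_i\equiv1/2$, with profits $W^*$. For every $\mathbf y$ in the tile and every price equilibrium,

$$W_0\le(1-\|\mathbf y\|^2/8)\,W^*.$$

Hence the centers of the hexagonal tiling form a positioning equilibrium.

Let $\mathbf e_1,\dots,\mathbf e_6$ be the centers adjacent to $0$, in cyclic order. We call these six companies the *ring*. Companies other than $0$ and the ring are *outer*. Put

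$$
\rho=\|\mathbf y\|^2,\qquad s_k=-\mathbf y\cdot\mathbf e_k,\qquad \mathbf o_k=\mathbf e_k+\mathbf e_{k+1},\qquad A_k=1-\tfrac23\,\mathbf y\cdot\mathbf o_k .
$$

Since $\mathbf y$ lies in the tile,

$$
|s_k|\le\tfrac12,\qquad \tfrac34(1-A_k)^2\le\rho\le\tfrac13,\qquad A_k\ge\tfrac13,\qquad A_k+A_{k'}\ge1\quad(k\ne k'). \tag{3}
$$

### 5.1 The direct effect of a move

Let $\mathcal B_{\mathbf y}=\{\mathbf z:2\mathbf z\cdot(\mathbf e_k-\mathbf y)\le1,\ k=1,\dots,6\}$.

**Lemma 4.** (a) Suppose that $P_{\mathbf e_k}\le f(\mathbf e_k)$ for all $k$, where $f$ is affine. Then the polygon cut out for company $0$ by the ring at price $P$ lies in a translate of $(1-\rho+f(\mathbf y)-P)\mathcal B_{\mathbf y}$. It is empty if this factor is negative.

(b) $(1-2\rho/3)^3\,|\mathcal B_{\mathbf y}|\le(1-\rho/8)\,S^*$.

### 5.2 The response of prices

Rivals behind the mover may raise their prices, and this helps the mover. The following linear system describes the response to first order.

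**Lemma 5.** Put $b_{\mathbf e_k}=2s_k$, and put $b_i=0$ outside the ring. The system

$$18u_i=b_i+\sum_{j\text{ adjacent to }i}u_j$$

has a unique bounded solution. There is a constant $\alpha\in(0.114,\,0.121)$, independent of $\mathbf y$, such that:

- $u_0=0$ and $u_{\mathbf e_k}=\alpha s_k$;
- the values at the three outer companies adjacent to $\mathbf e_k$ sum to $(17\alpha-2)s_k$;
- $|u_i|\le\alpha\|\mathbf y\|/7$ for every outer $i$.

A quadratic correction turns this approximation into an upper bound that is valid on the whole tile.

**Theorem 3.** Let $\bar P_0=1/2$, and let $\bar P_i=1/2+u_i+\alpha\rho$ for $i\ne0$. At every price equilibrium, $P_i\le\bar P_i$ for all $i$.

*Proof of Theorem 2.* At $\mathbf y=0$, Theorem 3 gives $P_i\le1/2$. All distances are at least $1$, so (2) gives $3\inf P_i\ge1+\inf P_i$. Thus all prices equal $1/2$.

For general $\mathbf y$, define

$$f(\mathbf x)=\tfrac12+\alpha(\rho-\mathbf y\cdot\mathbf x),\qquad\text{so that}\quad f(\mathbf e_k)=\bar P_{\mathbf e_k},\quad f(\mathbf y)=\tfrac12. \tag{4}$$

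By Theorem 3 and Lemma 4,

$$
W_0\le|\mathcal B_{\mathbf y}|\max_{0\le P\le 3/2-\rho}P(\tfrac32-\rho-P)^2=\tfrac12(1-\tfrac{2\rho}3)^3|\mathcal B_{\mathbf y}|\le(1-\tfrac\rho8)W^*.
$$

Now select any price equilibrium in each subgame, using Lemma 1. By translation symmetry, no company gains by leaving its center. ∎

## 6 Positioning with Squares and Triangles

### 6.1 The "corner splitting" phenomenon

In the honeycomb three market areas meet at each corner, and a small move creates no new neighbors. In the other two tilings, four or six areas meet at a corner. A small move splits such a corner and opens a short border between companies that are not adjacent.

By (2), a border with a distant rival raises a company's price. These increases are of first order in the move. They all have the same sign, so they do not cancel by symmetry as the other first-order effects do.

### 6.2 Failure of equilibrium

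**Theorem 4.** For the square or the triangular tiling, the unique price equilibrium at the centers is $P_i\equiv1/2$. There are $c,\varepsilon_0>0$ with the following property. If company $0$ alone moves a distance $\varepsilon\in(0,\varepsilon_0)$ toward a corner of its tile, then $W_0\ge W^*+c\varepsilon$ at every price equilibrium. Hence the centers do not form a positioning equilibrium.

## 7 Conclusion

When companies choose positions within regular territories and then compete in price, the centers are a positioning equilibrium exactly when the territories are hexagons. Price competition acts in opposite ways in the two cases. In the honeycomb, the price increases behind a mover never make up for its losses elsewhere. Where more than three market areas meet, a small move softens competition enough to be profitable.

Two questions remain open. We expect the honeycomb to withstand jumps into other tiles as well, but we have not proved this. We also do not know how the classification changes under a brand effect with $q>0$.

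## 8 Appendix

### 8.1 Proof of Lemma 1

Every customer is within distance $\sqrt3$ of some company, so $\mathcal S_i$ lies within $\sqrt{3+P_{upper}}$ of $\mathbf x_i$. Thus $W_i$ is a continuous function of finitely many prices. A small positive price gives positive profit.

By (1) and the Brunn–Minkowski inequality, $\sqrt{S_i}$ is concave in $P_i$ where it is positive. So $\log W_i$ is strictly concave where it is finite. Best responses are therefore unique and continuous, and the Schauder–Tychonoff theorem gives an equilibrium. All equilibrium profits are positive.

Two rivals cannot define the same side of $\mathcal S_i$. If they did, the three companies would be collinear, and the middle one would have zero area. Hence $\partial S_i/\partial P_i=-\gamma_i$, and the first relation in (2) is the first-order condition.

The second relation says that $\sum_jl_{ij}\mathbf n_j=0$ for a polygon. The third follows from the first and the area formula $2S_i=\sum_jl_{ij}t_{ij}/(2d_{ij})$. ∎

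### 8.2 Proof of Lemma 4

(a) Since $\|\mathbf e_k\|=1$,

$$\|\mathbf e_k-\mathbf y\|^2+f(\mathbf e_k)-P=(1-\rho+f(\mathbf y)-P)+(\nabla f-2\mathbf y)\cdot(\mathbf e_k-\mathbf y).$$

The last term only translates the polygon.

(b) The vertices of $\mathcal B_{\mathbf y}$ are $\mathbf o_k/(3A_k)$, so $|\mathcal B_{\mathbf y}|=\frac{S^*}6\sum_k(A_kA_{k+1})^{-1}$.

The six numbers $A_k$ are $1\pm a_1$, $1\pm a_2$, $1\pm a_3$, where $\sum a_i=0$ and $\sum a_i^2=2\rho$. Consecutive pairs are $\{1+a_i,1-a_j\}$ with $i\ne j$. Put $e=a_1a_2a_3$. Then $\sum_i(1\pm a_i)^{-1}=(3-\rho)/(1-\rho\pm e)$. Multiply these two sums and subtract the terms $i=j$, whose total is the average of the two sums. This gives

$$|\mathcal B_{\mathbf y}|=S^*\,\frac{1-\rho/3}{(1-\rho)^2-e^2}.$$

The $a_i$ are the real roots of $x^3-\rho x-e$, so $e^2\le4\rho^3/27$. Finally,

$$
(1-\tfrac\rho8)\big((1-\rho)^2-\tfrac4{27}\rho^3\big)-(1-\tfrac\rho3)(1-\tfrac{2\rho}3)^3=\rho\big(\tfrac5{24}-\tfrac34\rho+\tfrac{101}{216}\rho^2-\tfrac{13}{162}\rho^3\big).
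$$

The last bracket decreases on $[0,1/3]$ and exceeds $0.007$ at $1/3$. ∎

### 8.3 Proof of Lemma 5

The system is a contraction in the supremum norm. Its solution is linear in $\mathbf y$ and respects the symmetries of the hexagon. Hence $u_0=0$ and $u_{\mathbf e_k}=\alpha s_k$ for some constant $\alpha$. Since $s_{k-1}+s_{k+1}=s_k$, the equation at $\mathbf e_k$ gives the stated sum.

Let $m$ be the supremum of $|u_i|$ over outer companies. Each outer company is adjacent to at most two ring companies, so $18m\le2\max(|\alpha|\|\mathbf y\|,m)+4m$. Thus $m\le|\alpha|\|\mathbf y\|/7$.

Taking $\mathbf y$ parallel to $\mathbf e_k$ gives $|17\alpha-2|\le3|\alpha|/7$, that is, $14/122\le\alpha\le14/116$. ∎

### 8.4 Proof of Theorem 3

We need two lemmas, which are proved in Sections 8.5 and 8.6. Direct calculation gives

$$
\begin{gathered}
\mathbf y=A_{k+1}\mathbf e_k+A_{k-1}\mathbf e_{k+1}-A_k\mathbf o_k,\qquad A_{k-1}+A_{k+1}=1+A_k,\\
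A_{k-1}A_{k+1}=A_k+(1-A_k)^2-\rho\ge\tfrac34-\rho .
\end{gathered}\tag{5}
$$

Consider the customer at which $\mathbf e_k$, $\mathbf e_{k+1}$ and $\mathbf o_k$ tie. By (5), company $0$ is cheaper there by

$$
\delta_k=1-\rho-2A_k+A_{k+1}P_{\mathbf e_k}+A_{k-1}P_{\mathbf e_{k+1}}-A_kP_{\mathbf o_k}-P_0 . \tag{6}
$$

**Lemma 6.** The following hold at every price equilibrium.

(a) $P_0\ge\frac5{12}-\frac\rho3$, $\ P_{\mathbf e_k}\ge\frac13+\frac{s_k}6$, and $P_i\ge\frac5{12}$ for outer $i$. Also $P_i\le0.57$ for all $i\ne0$.

(b) The market area of an outer company is the six-sided polygon cut out by its adjacent companies. The only exception is that company $0$ removes one corner from the polygon of $\mathbf o_k$ when $\delta_k>0$. In that case $A_k<0.58$.

**Lemma 7.** Let $i$ be a ring company. Let $\mathcal K$ be the polygon cut out at price $2\bar P_i$ by its six adjacent companies, when they charge $\bar P_j$. Define $\mathcal B$ as in Lemma 2, with $\mathcal Q$ the convex hull of their six positions. Then these positions lie on the boundary of $\mathcal Q$, and $|\mathcal K|\le\bar P_i^2|\mathcal B|$.

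Fix a price equilibrium, and let $\theta=\max\{0,\ \sup_{i\ne0}(P_i-\bar P_i)\}$. Since $\bar P_i\ge1/2-\alpha/4$, Lemma 6(a) gives $\theta\le0.101$.

**Step 1: $P_0\le1/2+\theta$.** Suppose not, and take $f$ from (4).

If no $\delta_k$ is positive, all neighbors of $0$ are in the ring. Then (2) gives $3P_0\le1-\rho+f(\mathbf y)+\theta$, a contradiction.

So let $\delta_k>0$. Since $A_k<0.58$, we have $\mathbf y\cdot\mathbf o_k>0.63$, and therefore $f(\mathbf o_k)<0.467$. By (5) and (6),

$$0<\delta_k<1-\rho-A_k\big(2+\tfrac5{12}-f(\mathbf o_k)-\theta\big)<1-\rho-1.84A_k .$$

With (3), this forces $A_k<0.4$ and $\rho>0.27$. Again by (3), there is only one such $k$.

Apply Lemma 2(b) to company $0$, with $\mathcal Q$ the convex hull of the ring and $\mathbf o_k$. The whole ring lies on its boundary. Also $\mathcal Q$ lies within distance $\sqrt{7/3}$ of $\mathbf y$, so $|\mathcal B|\ge3\pi/28$.

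By Lemma 4(a), applied to $f+\theta$, the polygon cut out by the ring at price $2P_0$ has area at most $(1/2-\rho)^2|\mathcal B_{\mathbf y}|$. Since $P_0>1/2$, we obtain

$$0.336<\frac{3\pi}{28}\le(1-2\rho)^2|\mathcal B_{\mathbf y}|\le\frac{\sqrt3}2\,\frac{(1-2\rho)^2}{(1-2\rho/3)^3}.$$

The right side decreases in $\rho$ and is below $0.333$ at $\rho=0.27$. This is a contradiction.

**Step 2: every neighbor of a ring company is adjacent to it.** Lemma 6(b) settles this for outer neighbors. It remains to exclude borders between non-consecutive ring companies.

Fix $k$ and put $s=s_k$. Let $v$ be the component of $\mathbf y$ orthogonal to $\mathbf e_k$, taken positive toward $\mathbf e_{k+1}$. Then

$$
\mathbf y+c\,\mathbf e_k=\lambda_+\mathbf e_{k+1}+\lambda_-\mathbf e_{k-1},\qquad \lambda_\pm=1+s\pm\tfrac v{\sqrt3}>0,\qquad c=1+2s=\lambda_++\lambda_--1. \tag{7}
$$

Interpolate the values $\|\mathbf x_j\|^2+P_j$ linearly on the six triangles $(\mathbf y,\mathbf e_k,\mathbf e_{k+1})$. By (7), the interpolant is strictly convex across the segment $[\mathbf y,\mathbf e_k]$ when

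$$1-\rho-P_0+\lambda_+P_{\mathbf e_{k+1}}+\lambda_-P_{\mathbf e_{k-1}}-cP_{\mathbf e_k}>0 .$$

We have $\lambda_+s_{k+1}+\lambda_-s_{k-1}=cs-\rho$. By Lemma 6(a) and Step 1, the left side is therefore at least

$$\tfrac43-0.601-\tfrac76\rho-(1+2s)\big(0.57-\tfrac13-\tfrac s6\big)\ge0.34-0.31>0 .$$

So the interpolant is convex. By the duality between power diagrams and lower convex hulls [2], borders among these seven companies occur only along edges of the six triangles. Adding the outer companies cannot create new borders among the seven.

**Step 3: $\theta=0$.** Otherwise some $i\ne0$ has $P_i>\bar P_i+\theta/2$.

Suppose that $i$ is in the ring. By Step 1, $P_j-2P_i\le\bar P_j-2\bar P_i$ for all $j$. Step 2, Lemma 2(b) and Lemma 7 then give $P_i^2|\mathcal B|\le|\mathcal K|\le\bar P_i^2|\mathcal B|$, a contradiction.

Suppose that $i$ is outer. Measure areas in units of $S^*$, and let $\bar t$ be the mean of $t_{ij}$ over the six adjacent companies. Their polygon has area at most $\bar t^{\,2}$, by Theorem 1 applied with the regular hexagon. The derivative of its area in $P_i$ is $-2\bar t$.

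If $i=\mathbf o_k$ and $\delta_k>0$, then by (5) the removed corner has area $\delta_k^2/(6A_{k-1}A_{k+1})$. Also $\partial\delta_k/\partial P_i=-A_k$. The corner therefore changes $\partial W_i/\partial P_i$ by

$$\frac{2P_iA_k\delta_k-\delta_k^2}{6A_{k-1}A_{k+1}}\le bP_i^2,\qquad\text{where } b=\frac{A_k^2}{6A_{k-1}A_{k+1}}.$$

Put $b=0$ if no corner is removed. In both cases

$$0\le\partial W_i/\partial P_i\le(\bar t-P_i)^2-(1-b)P_i^2.$$

Lemma 6(a) gives $\bar t>P_i$, so

$$3P_i\le1+\tfrac16\sum_{j\text{ adjacent to }i}P_j+P_i\big(1-\sqrt{1-b}\big). \tag{8}$$

If $b>0$, then $A_k<0.58$, so $\rho>0.132$ and $b\le0.0561/(\frac34-\rho)<0.135$. The last term of (8) is then at most

$$0.3\,b\le\frac{0.017}{3/4-\rho}\le2\alpha\rho,$$

because $\rho(\frac34-\rho)>0.08$. The bound $2\alpha\rho$ also holds if $b=0$.

By Lemma 5, $3\bar P_i=1+\frac16\sum_j\bar P_j+2\alpha\rho$. Subtracting this from (8) gives $3(P_i-\bar P_i)\le\theta$, again a contradiction.

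Thus $\theta=0$, and Step 1 gives $P_0\le 1/2$. ∎

### 8.5 Proof of Lemma 6

**Lower bounds.** Put $\sigma_i=\sum_j\nu_{ij}d_{ij}^2$. By (2), $P_i\ge\min\{1,(\sigma_i+\inf_jP_j)/3\}$.

For outer companies $\sigma_i\ge1$. For the mover, $\sigma_0=\sum_j\nu_{0j}\|\mathbf x_j\|^2-\rho\ge1-\rho$.

For $i=\mathbf e_k$, put $d=d_{i0}\ge1+s_k$, $\nu=\nu_{i0}$ and $\Sigma=\sum_{j\ne0}\nu_{ij}d_{ij}^2$. The distances in $\Sigma$ are at least $1$. So $\Sigma\ge1-\nu$, and the middle relation of (2) gives $\Sigma\ge\nu d$. If $d\le1$, combine these with weights $d$ and $1-d$ to get $\sigma_i=\nu d^2+\Sigma\ge d$. Thus in all cases $\sigma_i\ge\min(1,d)\ge\frac34+\frac{s_k}2$.

It follows that $\inf_jP_j\ge1/4$, and the three lower bounds follow.

**Upper bound.** Take $i\ne0$ with $P_i>\sup_{j\ne0}P_j-\eta$, where $\eta>0$ is sufficiently small.

Suppose that $i$ is outer. Its market area lies in its tile dilated by $1+\eta$. Lemma 3 gives $D<1.69<\sqrt3$, so only company $0$ can be a non-adjacent neighbor. Let $\mathcal Q$ be the convex hull of the neighbors. Then $\mathcal B$ contains a disc of radius $1/2$ with at most one cap removed, at distance at least $0.295$ from the center. So $|\mathcal B|>0.669$, and Lemma 2(a) gives $P_i<0.569$.

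Suppose that $i$ is in the ring, say $\mathbf x_i=(1,0)$. At equal prices, its five adjacent companies other than $0$ cut out a pentagon of area $\frac76S^*$. The vertices of this pentagon are the origin and four corners of $i$'s tile. The market area lies in the pentagon dilated by $1+\eta$ about $\mathbf x_i$. Lemma 3 gives $D<2.57<\sqrt7$. Hence $D\le2$ and $P_i<1.14$.

For an outer $j$ not adjacent to $i$, we have $\|\mathbf x-\mathbf x_j\|^2-\|\mathbf x-\mathbf x_i\|^2\ge1$ at all five vertices, while $P_i-P_j<0.73$. So $j$ is not a neighbor.

We may therefore take $\mathcal Q$ to be the convex hull of the ring and the five adjacent centers. These five lie on its boundary. The body $\mathcal B$ has vertices

$$(\tfrac12,\pm\tfrac1{2\sqrt3}),\qquad(0,\pm\tfrac1{\sqrt3}),\qquad(-\tfrac14,\pm\tfrac1{4\sqrt3}),$$

and area $\frac{17}{24}S^*$. Lemma 2(b) gives $1+\eta-P_i\ge\sqrt{17/28}\,P_i$, so $P_i<0.563$. This proves (a).

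**Outer market areas.** All prices except $P_0$ lie in $[1/4,\,0.57]$. The polygon cut out for an outer company $i$ by its adjacent companies has side lengths $(1+P_{j'}+P_{j''}-P_j-P_i)/\sqrt3>0$, where $j',j,j''$ are consecutive. Its six vertices are the tie points of the six unit triangles of centers around $i$. None of these triangles has $0$ as a vertex.

Take such a triangle, and let $\hat P$ be the affine interpolant of its three prices. Then $\|\nabla\hat P\|\le0.32\cdot2/\sqrt3<0.37$. Let $j$ be a further company, at distance $r$ from the triangle's centroid. At the tie point it is more expensive by

$$r^2-\tfrac13+P_j-\hat P(\mathbf x_j)\ge r^2-0.37r-0.904+P_j .$$

For $j\ne0$ this is positive, since $r\ge2/\sqrt3$ and $P_j\ge1/4$. For $j=0$ we have $P_0>0.3$, and $r\ge1$ unless the triangle is $(\mathbf e_k,\mathbf e_{k+1},\mathbf o_k)$ for some $k$. So only the tie point of such a triangle can be cut off, and this happens exactly when $\delta_k>0$.

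In that case (6), part (a) and (3) give

$$1.154-1.846A_k>\tfrac23\rho\ge\tfrac12(1-A_k)^2,$$

which forces $A_k<0.58$. ∎

### 8.6 Proof of Lemma 7

Let $i=\mathbf e_k$, with $s,v,\lambda_\pm,c$ as in (7). The six positions lie on the boundary of their convex hull because $s\ge-1/2$ and $|v|<\sqrt3/2$. Put

$$\omega=\frac1{\lambda_+\lambda_-},\qquad\zeta=-(s+\rho)\le\tfrac14,\qquad p=-\alpha\zeta,\qquad P=\bar P_i=\tfrac12+p .$$

From $|s_{k\pm1}|\le1/2$ we get $\sqrt3|v|\le1-|s|$. Hence

$$\lambda_\pm\ge\tfrac23(1+s),\qquad(1+s)^{-2}\le\omega\le\tfrac98(1+s)^{-2}. \tag{9}$$

When $s<0$, write $\sigma=-s$, so that $\zeta=\sigma(1-\sigma)-v^2$. The same constraint on $v$ shows that

$$s<0\text{ and }\zeta<0\quad\Longrightarrow\quad\sigma<\tfrac14,\quad v^2>3\sigma^2,\quad\lambda_\pm\ge\tfrac12,\quad\omega\le2. \tag{10}$$

**Reduction to an inequality.** Measure areas in units of $S^*$. In the constraints of $\mathcal K$, the right side is $t_j=\bar P_j-2p$ for $j\ne0$, and $t_0=\frac12+2s+\rho-2p$. Write $t_\pm$ for the companies $\mathbf e_{k\pm1}$, $t'_\pm$ for $2\mathbf e_k-\mathbf e_{k\pm1}$, and $t''$ for $2\mathbf e_k$.

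Use the coordinates $\xi_\pm=t_\pm-2\mathbf z\cdot(\mathbf e_{k\pm1}-\mathbf e_k)$, with area element $\frac13d\xi_+d\xi_-$. The five companies other than $0$ cut out the pentagon

$$0\le\xi_\pm\le L_\pm:=t_\pm+t'_\pm,\qquad\xi_++\xi_-\le t_++t_-+t''.$$

Lemma 5 gives $t'_\pm\le t_\mp+t''$, so the pentagon contains $(L_+,0)$ and $(0,L_-)$. It also gives

$$L_\pm\ge1+\alpha\big(2\rho-\tfrac87\sqrt\rho\big)-4p\ge0.98+4\alpha\zeta. \tag{11}$$

Company $0$ adds the constraint $\lambda_+\xi_++\lambda_-\xi_-\ge\tau$. By (4) and (7),

$$\tau=\lambda_+t_++\lambda_-t_--t_0=\tfrac12-s-\rho-cp=\tfrac12+(1+c\alpha)\zeta .$$

Put $\ell_\pm=\max(\tau,0)/\lambda_\pm$. This constraint removes area at least $R/6$ from the pentagon, where

$$R=\min(\ell_+,L_+)\,\min(\ell_-,L_-).$$

The body $\mathcal B$ is obtained by setting all six right sides equal to $1$. The pentagon then has area $7/6$, and $\tau$ becomes $c$. So $|\mathcal B|\ge(7-\omega c^2)/6$.

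Apply Theorem 1 to the two pentagons. The first has area at most $\frac76\bar t^{\,2}$, where $7\bar t=2t_++2t_-+t'_++t'_-+t''$. Lemma 5 gives

$$X:=7(P-\bar t)=(2+2\alpha)s+14\alpha\rho,\qquad P+\bar t=1-\kappa s,\qquad\kappa:=\tfrac{2-12\alpha}7\in(0,\,0.0903).$$

It therefore suffices to prove

$$R\ge N:=\omega c^2P^2-X(1-\kappa s). \tag{12}$$

**Claim: $\ell_+\ell_-\ge N$.** We have $cP+\tau=1-\rho$. Put $Z=cP-\tau=2s+\rho+2cp$. Then $\omega\tau^2-N=E_1+E_2$, where

$$
\begin{aligned}
E_1&=X-Z-\kappa sX=(12\alpha-1)\rho-\big(4\alpha+\kappa(2+2\alpha)\big)s^2-(4\alpha+14\alpha\kappa)s\rho,\\
E_2&=\big(1-\omega(1-\rho)\big)Z=\omega\big(2s(1+s)+\tfrac23v^2\big)Z .
\end{aligned}
$$

The bounds on $\alpha$ give $E_1\ge0.36\rho-0.7s^2-0.64\max(s,0)\rho$.

*Case $s\ge0$.* Here $E_1\ge-0.7s^2$ and $Z\ge2.2s$. By (9), $E_2\ge\frac{2s}{1+s}Z\ge2.9s^2$. Thus $N\le\omega\tau^2-2.2s^2$, which proves the claim if $\tau\ge0$. If $\tau<0$, then

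$$|\tau|\le s-\tfrac16+0.121(1+2s)(s+\tfrac13)\le1.33s .$$

So $\omega\tau^2\le2s^2$, and $N\le0$.

*Case $s<0$.* Here $\tau>0$, since $\zeta\ge-1/3$ and $c\le1$. Also $E_1\ge0.36v^2-0.34\sigma^2$. Put $a=2\sigma(1-\sigma)\in[\sigma,2\sigma]$ and $\mu=1+2c\alpha\in[1,\frac54]$. Then

$$E_2=\tfrac23\,\omega\,(a+\zeta)(\sigma+\mu\zeta).$$

If $\zeta\ge0$, then $E_2\ge\frac23\sigma^2$, and $E_1+E_2\ge0$.

If $\zeta<0$, minimizing over $\zeta$ gives

$$(a+\zeta)(\sigma+\mu\zeta)\ge-\frac{(\mu a-\sigma)^2}{4\mu}\ge-0.45\sigma^2.$$

By (10), $E_2\ge-0.6\sigma^2$ and $E_1\ge0.74\sigma^2$. The claim follows.

**Proof of (12).** The claim proves (12) whenever $\ell_\pm\le L_\pm$. By (9)–(11), this holds in two cases:

- $s\ge0$, where $\ell_\pm\le\max(0,\frac34+\frac32\zeta)$;
- $s<0$ and $\zeta\le-0.02$, where $\ell_\pm\le1+2\zeta$.

It remains to treat $s<0$ with $-0.02<\zeta\le1/4$. Here $L_\pm\ge0.97$, $P\le0.5025$ and $\tau\ge0.497+\zeta$. Since $c\le(1-\sigma)^2$, (9) gives $\omega c^2\le\frac98c$. Also $-X=7\kappa\sigma+14\alpha\zeta$. Therefore

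$$N\le0.285(1-2\sigma)+0.67\sigma+1.78\zeta+0.004\le0.34+1.78\zeta<0.97^2 .$$

Since $(s+\frac12)^2+v^2=\frac14-\zeta$, the Cauchy–Schwarz inequality gives

$$\lambda_\pm\le\tfrac12+\sqrt{(1-4\zeta)/3}\le1.08-1.15\zeta .$$

The quadratic

$$0.97(0.497+\zeta)-(0.34+1.78\zeta)(1.08-1.15\zeta)=0.11489-0.5614\zeta+2.047\zeta^2$$

has negative discriminant, so $0.97\,\ell_\pm\ge N$. Thus each of $\ell_+\ell_-$, $\ell_+L_-$, $L_+\ell_-$ and $L_+L_-$ is at least $N$. ∎

### 8.7 Proof of Theorem 4

Let $n\in\{3,4\}$ be the number of sides of a tile. Let $\varepsilon>0$ be small, and let company $0$ be at $\mathbf y$ with $\|\mathbf y\|\le\varepsilon$. Fix a price equilibrium and put $p_i=P_i-1/2$. Call a border *diagonal* if its two companies are not adjacent. Implied constants do not depend on the company or on the equilibrium.

**Step 1: $\sup_i|p_i|=O(\varepsilon)$.** All distances are at least $1-\varepsilon$, so (2) gives $p_i\ge-\varepsilon$.

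Let $m=\sup_ip_i$, and assume $m>0$. Choose $i$ with $p_i\ge m-\varepsilon$. The remaining estimates of this step hold up to $O(\varepsilon)$.

The market area of $i$ lies in its tile. Lemma 3 gives $D<1.98$ for squares and $D<2.644<\sqrt7$ for triangles. So the tile of every neighbor touches the tile of $i$. Diagonal neighbors are at distance $\sqrt2$ for squares, and at distance $\sqrt3$ or $2$ for triangles.

For squares, Lemma 3 now gives $P_i\le\sqrt{2/\pi}$, so $m\le0.31$.

For triangles, let $\mathcal Q-\mathbf x_i$ be the set of $\mathbf x$ with $\|\mathbf x\|\le2$ and $\mathbf x\cdot\mathbf e\le3/2$ for the three unit vectors $\mathbf e$ toward adjacent centers. Then $|\mathcal B|\ge\pi/16$, and $g_j=2/3$ for adjacent $j$. Lemma 2(b) gives

$$\sqrt{3\sqrt3/4}\,\big(1-\tfrac23P_i\big)\ge\sqrt{\pi/16}\,P_i,$$

so $m\le0.46$.

For all $j$ we have $d_{ij}^2-m\le t_{ij}\le d_{ij}^2$. Hence the market area contains the tile scaled by $1-m$. Its perimeter $\Pi$ is thus at least $4(1-m)$ for squares and $3\sqrt3(1-m)$ for triangles.

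Let $L$ be the total length of its diagonal borders.

- For squares, each of the four has length at most $m/\sqrt2$. So $L\le2\sqrt2\,m$.
- For triangles, those at one corner lie in the equilateral corner triangle of side $m/\sqrt3$. Their normals are within $30^\circ$ of the direction of that corner, so their total length is at most $2m/3$. So $L\le2m$.

By (2) and the area formula,

$$0\le2(S_i-P_i\gamma_i)=\sum_jl_{ij}\frac{t_{ij}-2P_i}{2d_{ij}}\le-m(\Pi-L)+KL+O(\varepsilon),$$

where $K=1/(2\sqrt2)$ for squares and $K=3/4$ for triangles. Up to $O(\varepsilon)$, the right side is at most $m(-3+6.83m)$ for squares and $m(-3.69+7.2m)$ for triangles. Both are at most $-0.3m$. Hence $m=O(\varepsilon)$.

If $\mathbf y=0$, we may let $\varepsilon\to0$. This proves the uniqueness statement.

**Step 2: the first-order expansion.** Now let $\mathbf y=\varepsilon\mathbf v/\|\mathbf v\|$, where $\mathbf v$ is a corner of the tile. By Step 1, $\nu_{ij}=1/n+O(\varepsilon)$ for adjacent companies. All diagonal borders lie within $O(\varepsilon)$ of corners of the tiling.

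Let $M$ be the operator that averages over adjacent companies. Then (2), which now holds with equality, becomes

$$(3-M)p=b+r+O(\varepsilon^2),\qquad r_i=\sum_{j\text{ not adjacent to }i}\nu_{ij}(d_{ij}^2-1)\ge0 .$$

Here $b_i=-\frac2n\,\mathbf y\cdot\mathbf x_i$ if $i$ is adjacent to $0$, and $b_i=0$ otherwise.

The operator $(3-M)^{-1}=\sum_{k\ge0}3^{-k-1}M^k$ is positive and has supremum norm $1/2$. So

$$p=u+w+O(\varepsilon^2),\qquad u=(3-M)^{-1}b,\qquad w=(3-M)^{-1}r\ge0,$$

and $|u_i|\le\varepsilon/n$. The numbers $u_0$ and $(Mu)_0$ are linear in $\mathbf y$ and invariant under the rotations of the tile, so they vanish.

For the same reason, the area cut out for company $0$ by its adjacent companies has zero gradient in $\mathbf y$ at $\mathbf y=0$, $p=0$. Diagonal borders remove only $O(\varepsilon^2)$ from this area. Thus $S_0=S^*\big(1+2(Mp)_0-2p_0\big)+O(\varepsilon^2)$, and

$$W_0=W^*+S^*H+O(\varepsilon^2),\qquad H:=(Mw)_0\ge0. \tag{13}$$

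**Step 3: the corner splits.** From $3w=Mw+r$ we get $r_i\le3w_i$, and $w_j\le3n\,w_i$ for adjacent $i,j$. So $w_i$ and $r_i$ are $O(H)$ for all companies whose tiles contain $\mathbf v$. Their diagonal borders therefore have length $O(H)$.

Near $\mathbf v$, the boundary of each of their market areas consists of two borders with adjacent companies, joined by a possibly empty chain of diagonal borders. So the endpoints near $\mathbf v$ of all these borders are within $O(H)$ of each other. Let $\mathbf x=\mathbf v+O(\varepsilon)$ be one such endpoint. At $\mathbf x$, the aggregate prices of all companies around $\mathbf v$ agree up to $O(H)$.

Choose three of these companies, $i$, $j$ and $k$, so that the centers $0,i,j,k$ in this order form a rectangle centered at $\mathbf v$. Then

$$\|\mathbf x\|^2+\|\mathbf x-\mathbf x_j\|^2=\|\mathbf x-\mathbf x_i\|^2+\|\mathbf x-\mathbf x_k\|^2.$$

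The alternating sum of the four aggregate prices at $\mathbf x$ therefore gives

$$p_0+p_j-p_i-p_k-2\varepsilon\|\mathbf v\|=O(H+\varepsilon^2).$$

Since $u_0=0$ and $|u_j-u_i-u_k|\le3\varepsilon/n$, it follows that

$$\big(2\|\mathbf v\|-\tfrac3n\big)\varepsilon\le O(H+\varepsilon^2).$$

The bracket equals $\sqrt2-3/4$ for squares and $1$ for triangles. So for small $\varepsilon$, $H$ is at least a positive constant times $\varepsilon$, and (13) proves the theorem. ∎
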